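\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ctx}{\operatorname{Ctx}}

\begin{document}

\title{Non-adaptive Learning of Random Constant-Depth Formulas\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing learns an OR of variables, and hypergraph learning with hyperedge-detection queries learns an OR of ANDs. Austhof, Reyzin and Tani showed that a sparse random hypergraph can be learned from one batch of queries, with query complexity and decoding time nearly linear in its size. We prove that this persists at every constant depth. We consider alternating AND/OR formulas on $n$ variables whose bottom gates are independent random sets of $k$ literals and whose other gates have fan-in $n^{\Theta(1)}$. The formula may be monotone, with $k$ between a sufficiently large constant and $\operatorname{polylog}(n)$. It may also have random signs, provided that the fan-ins make it balanced under the uniform distribution. In both cases, a formula of size $s$ is recovered exactly, with high probability, from $s\cdot\operatorname{polylog}(n)$ non-adaptive membership queries in $s\cdot\operatorname{polylog}(n)$ decoding time. The size can be an arbitrarily large polynomial in $n$, and $\Omega(s\log n)$ queries are necessary even adaptively. One ingredient is a location test that works for every polynomial-size circuit of constant depth.
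\end{abstract}

\section{INTRODUCTION}

A pooled test evaluates a hidden Boolean formula on the indicator vector of the pool. In group testing the formula is an OR of variables. In hypergraph learning it is an OR of ANDs, with one AND for each hyperedge. When all tests are chosen in advance, the second problem is much harder in the worst case: graphs with $m$ edges already need $\Omega(\min\{m^2\log n,n^2\})$ tests \cite{AB}. Random instances escape this bound. Nearly linear query complexity and decoding time were obtained for random graphs by Li, Fresacher and Scarlett \cite{LFS}, and for sparse random hypergraphs by Austhof, Reyzin and Tani \cite{ART}.

A key step in \cite{ART} is that complementing a pool exchanges AND with OR, so that locating one hyperedge becomes a group testing problem. This symmetry suggests asking whether depth two is special. A third layer would describe, for instance, a reaction that needs many functions to be present, each of which can be supplied by any one of many complexes.

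From depth three on, the usual tools are lost. A negative test no longer rules out the hyperedges inside it. An informative test contains polynomially many hyperedges, so none of them is isolated. Moreover, the learner must find out how the hyperedges are grouped, although most pairs in a group never affect a test together. We show that nearly linear bounds hold nonetheless.

\subsection{Background and Related Work}

\paragraph{Learning Random Hypergraphs.} The algorithms of \cite{LFS,ART} follow the \texttt{GROTESQUE} scheme \cite{Cai}: form random bundles, find those that contain exactly one hyperedge, and locate it. The fast decoder of \cite{ART} assumes $m=o(n^{k/(k-1)})$. Later work attains $O(m\log n)$ queries by splitting the vertex set. For graphs, the decoding time was reduced to $O(m^{1+\delta}\log n)$ \cite{TS} and then to $O(m\log n)$ \cite{Ta}. For fixed rank $k$, Pham and Ta \cite{PT} decode in time $m^{2-1/k}\operatorname{polylog}(n)$. All of these results concern depth two.

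\paragraph{Learning Formulas.} DNF formulas can be learned approximately under the uniform distribution in polynomial time with membership queries \cite{Jackson}, even non-adaptive ones \cite{Feldman}. Random DNF formulas can be learned in polynomial time from uniform examples \cite{JLSW,Sellie}. For arbitrary circuits of larger constant depth, the classical algorithm takes quasi-polynomial time \cite{LMN}. A recent algorithm with queries takes time $n^{O(\log n/\log\log n)}$ at depth three \cite{Agn}, and polynomial time is ruled out at large constant depth under cryptographic assumptions \cite{Kh}.

Exact polynomial-time algorithms are known for monotone \emph{read-once} formulas with adaptive queries \cite{AHK}. Goldman, Kearns and Schapire \cite{GKS} learn certain read-once formulas non-adaptively, by sampling at a bias where the output is unstable. We use that choice of bias, and the idea from \cite{AHK} of reading a tree off its small restrictions. Our formulas are far from read-once, since each variable may occur polynomially many times. We know of no earlier algorithm with nearly linear query complexity for such formulas at any depth $d\ge3$.

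\subsection{Our Results}

The random model and the notion of balance are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $0<\alpha\le\beta$, $B\ge2$ and $\eta\in(0,1/2)$. There is a constant $k_0$ for which the following holds. Let $F$ be a random formula of depth $d$ and size $s$, with bottom fan-in $k_0\le k\le(\log n)^B$ and all other fan-ins in $[n^\alpha,n^\beta]$. Suppose that either $F$ is monotone, or $F$ is signed and its fan-ins are $\eta$-balanced. Given the fan-ins, Algorithm~\ref{alg:comb} makes $s(\log n)^{O(1)}$ non-adaptive queries, has decoding time $s(\log n)^{O(1)}$, and outputs $F$ with probability $1-o(1)$. The probability is over both the formula and the algorithm.
\end{theorem}

Section~\ref{sec:typical} shows that $\Omega(s\log n)$ queries are necessary, so both bounds are optimal up to logarithmic factors. The exponent of the logarithm depends on the fixed constants and is large; we do not optimize it. Taking $d=2$ gives nearly linear decoding for Erd\H{o}s--R\'enyi hypergraphs with $\Theta(n^\beta)$ expected hyperedges, for any fixed $\beta$ and all sufficiently large ranks.

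The algorithm has three parts. A location test finds the variables that matter near a random input (Section~\ref{ssec:location}). This test works for every polynomial-size circuit of constant depth. Small sets of literals that matter together often then reveal the hyperedges (Section~\ref{ssec:terms}).

The last part recovers the gates (Sections~\ref{ssec:switch} and~\ref{ssec:comb}). Near one input, two hyperedges that are far apart in the formula can behave exactly like siblings, because the gates between them are invisible. We therefore look for $d$ hyperedges whose joint behavior displays \emph{all} the alternations of the formula. No gate can then be invisible, so the pattern certifies exactly where their paths meet. These certificates turn out to be frequent enough to determine the whole tree.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Random Formulas.} The shape of a formula is a tree with $d$ levels of gates. Gates at odd levels are ANDs and gates at even levels are ORs. Level-$1$ gates have fan-in $k$ and are called \emph{terms}. A gate at level $j\ge2$ has $w_j$ children. We put $N_j=w_2\cdots w_j$, so that there are $N=N_d$ terms and the size is $s=kN$. Formulas with ORs at the bottom reduce to this case by complementing the inputs and the output.

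Let $\Omega$ be the set of available literals: the $n$ variables in the \emph{monotone} model, and the variables and their negations in the \emph{signed} model. Each term $g$ independently receives a uniformly random set $e_g\subseteq\Omega$ of $k$ literals on distinct variables. We call $e_g$ its hyperedge.

For an input $x$, let $X=X(x)\subseteq\Omega$ be the set of true literals, and let $y(x)\in\{0,1\}^N$ list the values of the terms. Then $F(x)=\Phi(y(x))$, where $\Phi$ is monotone and read-once. We can also evaluate gates on an arbitrary set $Z\subseteq\Omega$, by declaring $g$ true when $e_g\subseteq Z$. The output of every gate is nondecreasing in $Z$.

\paragraph{Problem Setup.} The learner submits one batch of inputs and receives their values under $F$. It must output the tree together with its hyperedges, up to the order of the children of each gate. As usual in this literature, the decoder has random access to the queries and their answers, and decoding time does not include writing the queries down.

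\paragraph{Bernoulli Inputs and Balance.} A \emph{Bernoulli input} has independent coordinates with mean $p$. Call a gate \emph{active} if it is an AND with output $1$ or an OR with output $0$. A gate above level $1$ is active exactly when none of its children is. If all terms used different variables, a level-$j$ gate would be active with probability $a_j$, where
\[
a_1=p^k,\qquad a_j=(1-a_{j-1})^{w_j}.
\]
We require $\eta\le a_d\le1-\eta$. In the monotone model the learner chooses such a $p$, which always exists by continuity. In the signed model $p=1/2$, and the requirement is what we mean by \emph{$\eta$-balanced} fan-ins. It forces $k=\Theta(\log n)$. For example, $w_j=\lceil k/a_{j-1}\rceil$ for $2\le j<d$ and $w_d=\lceil1/a_{d-1}\rceil$ give $a_d\to1/e$. These are shapes of the kind used in \cite{RST}.

\paragraph{Constants.} Implicit constants depend only on $d,\alpha,\beta,B,\eta$. We write $\tO(1)$ for $(\log n)^{O(1)}$, call $n^{-\omega(1)}$ \emph{negligible}, and assume that $n$ is large. Set
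\[
\delta=\tfrac18\min\{\alpha,\tfrac15\},\quad C=\lceil(d+3)(1+d\beta)\rceil,\quad K=2C,\quad r=2\lceil C/\delta\rceil,\quad k_0=\max\{10r(\beta+1),16dC\},
\]
and $\ell=\lceil\log^2n\rceil$. Note that $n^C\ge(nN)^{d+3}$ and $k\ge6K$.

The identity $-\ln(1-a_j)=\ln(1/a_{j+1})/w_{j+1}$ and downward induction on $j$ give
\begin{equation}\label{eq:scale}
\Omega(1)\le w_{j+1}a_j\le O(\log n)\quad(1\le j<d),\qquad\text{so}\qquad \frac{\Omega(1)}{N_j}\le a_1\cdots a_{j-1}\le\frac{\tO(1)}{N_j}.
\end{equation}
In particular $n^{-\beta-1}\le p^k<1/4$. Hence $p^r\ge n^{-1/10}$ and $1-p\ge1/k\ge(\log n)^{-B}$.

\paragraph{Sensitive Literals and Pivotal Terms.} For $D\subseteq X(x)$, let $x^D$ be $x$ with the variables of $D$ flipped. Define
\[
S(x,D)=\{v\in X(x)\setminus D: F(x^{D\cup\{v\}})\ne F(x^D)\},\qquad S(x)=S(x,\emptyset).
\]
For a set $A$ of terms, $y^{-A}$ is $y$ with the coordinates in $A$ set to $0$.

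The \emph{context} $\Ctx(A)$ consists of the gates that lie on no path from $A$ to the root but whose parent lies on such a path. An inactive child has no effect on its parent. Let $\Pi(x)$ be the set of terms $g$ that are true at $x$ and for which every gate of $\Ctx(\{g\})$ is inactive. Equivalently, $g\in\Pi(x)$ when $\Phi(y(x))=1$ and $\Phi(y(x)^{-\{g\}})=0$.

\section{TYPICAL INSTANCES}\label{sec:typical}

A tuple of terms $(g_1,\dots,g_d)$ is a \emph{comb} if, for each $j\ge2$, the lowest common ancestor of $g_1$ and $g_j$ is at level $j$. A comb is \emph{exposed} at $x$ if its terms are true and all gates in their context are inactive.

\begin{definition}[Typical Formula]\label{def:typical}
A formula is typical if it has the following properties, where $x$ is a Bernoulli input.
\begin{enumerate}
\item Any two terms share fewer than $K$ variables.
\item For every gate of level at least $2$, each variable occurs in at most an $n^{-\delta}$ fraction of the terms below it.
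\item For every term $g$, we have $\frac12a_1\cdots a_d\le\Pr_x[g\in\Pi(x)]\le2a_1\cdots a_d$.
\item For every term $g$ and literal $v$, conditionally on $g\in\Pi(x)$, the equivalence ``$v\in S(x)$ if and only if $v\in e_g$'' fails with probability at most $2n^{-\delta}$.
\item Every comb whose terms have pairwise disjoint variable sets is exposed with probability at least $\frac12a_1\cdots a_d\prod_{j=2}^d(a_1\cdots a_{j-1})$.
\end{enumerate}
\end{definition}

Exact recovery needs these estimates for \emph{every} term and comb of one fixed formula, in which all large subformulas share variables. The next lemma, proved in Appendix~\ref{app:typical}, provides this.

\begin{lemma}\label{lem:conc}
Fix a set $\mathcal G$ of gates, none below another, with at most $dw_{j+1}$ gates at each level $j<d$ and none at level $d$. Fix a set $U$ of at most $dk$ literals on distinct variables. For each $G\in\mathcal G$, let $X_G$ be $X(x)$, possibly with one prescribed literal added or removed. Put
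\[
Q=\Pr_x[\text{each }G\in\mathcal G\text{ is inactive on }X_G\mid U\subseteq X(x)],\qquad Q_0=\prod_{G\in\mathcal G}(1-a_{\operatorname{level}(G)}).
\]
Then $|Q/Q_0-1|\le n^{-\delta}$, except with probability $n^{-C}$ over the hyperedges at or below $\mathcal G$.
\end{lemma}

\begin{lemma}\label{lem:typical}
The random formula is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Two terms share $K$ variables with probability at most $(k^2/n)^K\le n^{-C}$, which gives property 1. Among $M\ge n^\alpha$ terms, the number containing a given variable is binomial with mean $Mk/n$. The Chernoff bound gives property 2.

For the other properties we first reveal the hyperedges of the terms in question and let $U$ be their union. We then apply Lemma~\ref{lem:conc} to their context, whose hyperedges are still independent. There are $O(N^d+nN)$ applications, so with probability $1-o(1)$ all of them succeed.

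For a single term, $\Pr[U\subseteq X]=a_1$ and $Q_0=\prod_{j<d}(1-a_j)^{w_{j+1}-1}=(1+o(1))a_2\cdots a_d$. This gives property 3.

For a comb on disjoint variable sets, $\Pr[U\subseteq X]=a_1^d$. Each level-$i$ ancestor of its terms contributes a factor of at least $a_i$ to $Q_0$. These ancestors are those of $g_1$, at levels $2,\dots,d$, and those of each $g_j$ at levels $2,\dots,j-1$. This gives property 5.

For property 4, put $X^-=X\setminus\{v\}$. Put $X^+=X\cup\{\neg v\}$ in the signed model and $X^+=X$ in the monotone model. Let $E$ be the event that $\Ctx(\{g\})$ is inactive on $X$. Let $E'$ be the event that its OR gates are inactive on $X^-$ and its AND gates are inactive on $X^+$. By monotonicity, $E'$ implies that the context is inactive on every set between $X^-$ and $X^+$. In particular $E'\subseteq E$.

Given $e_g\subseteq X$, both events have probability $(1\pm n^{-\delta})Q_0$. Hence $\Pr[E'\mid g\in\Pi(x)]\ge1-2n^{-\delta}$. If $E'$ holds and $v\in X$, then $F$ agrees with the term $g$ at both $x$ and $x^{\{v\}}$, so $v\in S(x)$ exactly when $v\in e_g$. If $v\notin X$, then $v$ lies in neither set.
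\end{proof}

A counting argument, also in Appendix~\ref{app:typical}, gives the matching lower bound.

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, an algorithm that makes at most $\frac12s\log_2n$ queries, adaptively or not, outputs $F$ with probability $o(1)$.
\end{theorem}

\section{THE \texttt{COMB} ALGORITHM}

Define $\Gamma_1=z_1$, and let $\Gamma_j=\Gamma_{j-1}\vee z_j$ for even $j$ and $\Gamma_j=\Gamma_{j-1}\wedge z_j$ for odd $j$. For instance, $\Gamma_4=((z_1\vee z_2)\wedge z_3)\vee z_4$. A tuple $(g_1,\dots,g_d)$ of distinct terms is \emph{certified} at $x$ if its terms are true at $x$ and $\Phi$ becomes $\Gamma_d$ when all other terms are fixed to their values at $x$. Here $z_j$ stands for the value of $g_j$.

The parameters $L,R=\tO(1)$ used below are set in Section~\ref{ssec:location}.

\begin{algorithm}[ht]
\caption{\texttt{COMB}}\label{alg:comb}
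\begin{algorithmic}[1]
\State Draw $t=\lceil NR^{3Kd}L\ell^2\rceil$ independent Bernoulli inputs $x^1,\dots,x^t$. Submit the queries of a location test at each of them. No other queries are made.
\State For each $i$, obtain the list $\mathcal L_i$ from the location test, and compute $F(x^i)$ and $S(x^i)$.
\State Call a set of $3K$ literals \emph{frequent} if it lies in $S(x^i)$ for more than $L\ell$ indices $i$ with $F(x^i)=1$.
\State Join frequent sets that share $3K-1$ literals. Declare the union of each component a hyperedge.
\For{$i=1,\dots,t$}
\State List the terms that are true at $x^i$ and have at least $3K$ literals in $\mathcal L_i$.
\State For each set $A$ of at most $d$ listed terms, estimate $\Phi(y(x^i)^{-A})$ as in Lemma~\ref{lem:switch}.
\State Record the tuples of listed terms that are certified according to these estimates.
\EndFor
\State For $2\le j\le d$, join $g_1$ to $g_2,\dots,g_j$ in every recorded tuple. Declare the components the level-$j$ gates.
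\State \textbf{Return} the resulting formula.
\end{algorithmic}
\end{algorithm}

\subsection{Location Test for Constant-Depth Circuits}\label{ssec:location}

In this subsection $h$ is any function computed by an AND/OR circuit of depth at most $d$ and size $n^{O(1)}$, with negations allowed at the inputs. The input $x$ has independent coordinates with mean $p\le1-(\log n)^{-B}$.

The set $V(x)$ of \emph{movable} coordinates is the set of ones of $x$. When $p=1/2$ we may instead take all coordinates. For our formulas $V(x)$ is thus identified with $X(x)$. We define $S_h(x,D)\subseteq V(x)\setminus D$ as we did for $F$.

We use the following consequence of H\aa stad's switching lemma \cite[Lemma 2]{LMN}. There is an absolute constant $c_0\in(0,1)$ with this property. Leave each variable of a depth-$d$ circuit with $M$ gates free with probability $\sigma=(c_0/\ell)^d$, and fix the others uniformly. Then the resulting function has degree greater than $\ell$ with probability at most $M2^{-\ell}$.

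Put $\rho=\sigma(\log n)^{-B}$ and $L=8\ell^2/\rho$. Let $Y$ contain each element of $V(x)$ independently with probability $\rho$. Call $x$ \emph{tame} for $h$ if the function $D\mapsto h(x^D)$ on subsets of $Y$ has degree at most $\ell$, except with probability $2^{-\ell/2}$ over $Y$.

\begin{lemma}\label{lem:tame}
The input $x$ is tame except with negligible probability. Suppose that $x$ is tame, $D\subseteq V(x)$ and $|D|\le d$. Let $\Delta$ contain the elements of $V(x)\setminus D$ independently, each with probability at most $\varepsilon\le\rho$. Then:
\begin{enumerate}
\item[(a)] $\Pr[h(x^{D\cup\Delta})\ne h(x^D)]\le2\ell^2\varepsilon/\rho+n^{-\omega(1)}$;
\item[(b)] if $\Delta$ always avoids $S_h(x,D)$, this probability is at most $2\ell^4(\varepsilon/\rho)^2+n^{-\omega(1)}$;
\item[(c)] $|S_h(x,D)|\le L$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:alg}.

When $h$ is a single AND that is true at $x$, asking whether $h(x^\Delta)=0$ is a group test on $\Delta$. This is the equivalence of \cite{ART}. Lemma~\ref{lem:tame} says that any constant-depth circuit behaves in this way near a random input, up to a small amount of noise. We can therefore read off coordinates bit by bit, as in \cite{Cai,Saffron}.

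\begin{theorem}[Location Test]\label{thm:location}
Let $h$ be as above, with $n$ variables. There is a randomized non-adaptive procedure, depending on $x$ but not on $h$, that makes $\tO(1)$ queries. If $x$ is tame for $h$, then except with negligible probability the decoder can
\begin{enumerate}
\item[(i)] compute $h(x^D)$ in time $\tO(1)$, for every $D\subseteq V(x)$ with $|D|\le d$;
\item[(ii)] compute in time $\tO(1)$ a list $\mathcal L\subseteq V(x)$ of size at most $R=\tO(1)$ that contains $S_h(x,D)$ for every $D\subseteq V(x)$ with $|D|<d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Name the coordinates by strings of $b=\lceil\log_2n\rceil$ bits, and let $I_i$ be the set of coordinates whose $i$-th bit is $1$. Put $\varepsilon=\rho/(20\ell^2(b+1))$ and $R=\lceil\ell\varepsilon^{-d}\rceil$. Perform $R$ independent trials. In each, draw independent subsets $\Delta,\Delta'$ of $V(x)$ at rate $\varepsilon$, and query
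\[
x^{\Delta}\qquad\text{and}\qquad x^{\Delta\cup(\Delta'\cap I_i)}\quad(1\le i\le b).
\]

For (i), take the majority of $h(x^\Delta)$ over the trials with $D\subseteq\Delta$. The expected number of these trials is at least $\ell$. By Lemma~\ref{lem:tame}(a), each gives $h(x^D)$ with probability at least $3/4$. The error probability is therefore $e^{-\Omega(\ell)}$.

For (ii), each trial produces the string whose $i$-th bit is $h(x^{\Delta})\oplus h(x^{\Delta\cup(\Delta'\cap I_i)})$. We add it to $\mathcal L$ if it names an element of $V(x)$. Fix $D$ and $v\in S_h(x,D)$. With probability at least $\varepsilon^d/2$ we have $D\subseteq\Delta$ and $v\in\Delta'\setminus\Delta$. Condition on this event.

The first query now flips $D$. The $i$-th of the other queries flips $D$, and flips $v$ exactly when $v\in I_i$. In each query the remaining coordinates are flipped independently with probability at most $2\varepsilon$. By Lemma~\ref{lem:tame}(a) and a union bound, with probability at least $1/2$ these extra flips change none of the $b+1$ answers. In that case the trial produces $v$. So all trials miss $v$ with probability at most $e^{-\ell/4}$. A union bound over $D$ and $v$ completes the proof.
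\end{proof}

In particular, the decoder obtains $S(x)$ exactly by checking each element of $\mathcal L$ with (i).

\subsection{Recovering the Hyperedges}\label{ssec:terms}

Recovering terms from small sets of variables that occur together is an idea from the learning of random DNF \cite{JLSW,Sellie}. Here we must rule out sets that are sensitive together for other reasons. The following lemma is proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:pair}
Let $x,x'$ be independent Bernoulli inputs. With probability $1-O(n^{-C})$ over $F,x,x'$, we have $|\Pi(x)|\le L$, and
\[
F(x)=F(x')=1\ \text{ and }\ |S(x)\cap S(x')|\ge3K\quad\Longrightarrow\quad\Pi(x)\cap\Pi(x')\ne\emptyset.
\]
\end{lemma}

\begin{lemma}\label{lem:terms}
With probability $1-o(1)$, the frequent sets are exactly the $3K$-subsets of the hyperedges, and Step 4 outputs the hyperedges.
\end{lemma}
\begin{proof}
Fix a typical $F$. By properties 3 and 4 and \eqref{eq:scale}, for each term $g$,
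\[
\Pr_x[g\in\Pi(x),\ e_g\subseteq S(x)]=\Omega(1/N).
\]
Since $t/N\ge L\ell^2$, the Chernoff bound shows that every $3K$-subset of every hyperedge is frequent, except with negligible probability.

For $v\notin e_g$, the same properties give $\Pr_x[g\in\Pi(x),\ v\in S(x)]\le\tO(1)n^{-\delta}/N$. The expected number of $x^i$ with this property is at most $n^{-\delta/2}$. Hence, except with negligible probability,
\begin{equation}\label{eq:rare}
|\{i: g\in\Pi(x^i),\ v\in S(x^i)\}|<\ell\qquad\text{for all $g$ and all }v\notin e_g.
\end{equation}

Since $t^2n^{-C}=o(1)$, we may also assume that Lemma~\ref{lem:pair} holds for all pairs of inputs. Let $J$ be frequent, and let $i_0$ be one of the indices that witness this. For each of at least $L\ell$ other witnesses $i$, the set $\Pi(x^i)$ meets $\Pi(x^{i_0})$. As $|\Pi(x^{i_0})|\le L$, some term $g$ lies in $\Pi(x^i)$ for at least $\ell$ witnesses. Then \eqref{eq:rare} forces $J\subseteq e_g$.

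By property 1, frequent sets that share $3K-1$ literals belong to the same term. The $3K$-subsets of one hyperedge are connected under such overlaps. So the components in Step 4 correspond to the terms.
\end{proof}

\subsection{Switching Off Terms}\label{ssec:switch}

Flipping one literal of a true term switches that term off. It also changes other terms, possibly polynomially many. The next lemma shows that a majority vote over the choice of literal removes this side effect.

Call $x$ \emph{regular} for $F$ if it is tame for $F$ and has the following property. For every set $A$ of at most $d$ terms true at $x$, if one literal is chosen uniformly and independently from each $e_g$ with $g\in A$, then the set $D$ of chosen literals satisfies
\begin{equation}\label{eq:switch}
\Pr_D[F(x^D)=\Phi(y(x)^{-A})]\ge3/4.
\end{equation}

\begin{lemma}\label{lem:switch}
A Bernoulli input is regular with probability at least $1-n^{-C}$ over $F$ and $x$. At a regular input, $\Phi(y(x)^{-A})$ is the majority of $F(x^D)$ over the at most $k^d$ choices of literals.
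\end{lemma}
\begin{proof}
Fix $A=\{g_1,\dots,g_a\}$, and let $F_A$ be $F$ with these terms replaced by $0$. Reveal $x$ and the hyperedges of the other terms. Except with negligible probability, $x$ is tame for $F_A$ and $|X|\ge n^{0.8}$. Condition on the terms of $A$ being true. Their hyperedges are then independent uniform $k$-subsets of $X$.

Fix $i\le a$ and a choice $D'$ of one literal from each of $e_{g_1},\dots,e_{g_{i-1}}$. The set $S_{F_A}(x,D')$ has at most $L$ elements and is independent of $e_{g_i}$. It contains at least $k/(4d)$ literals of $e_{g_i}$ with probability at most
\[
2^k(L/|X|)^{k/(4d)}\le n^{-k/(8d)}\le n^{-2C}.
\]
There are $\tO(1)N^d$ choices of $A$, $i$ and $D'$. So with probability at least $1-n^{-C}$, none of these events occurs and $x$ is tame for $F$.

Now flip the randomly chosen literals one at a time, ignoring repetitions. Each step changes $F_A$ with probability at most $1/(4d)$. So $F_A(x^D)=F_A(x)=\Phi(y(x)^{-A})$ with probability at least $3/4$. Every term of $A$ is false at $x^D$, and hence $F(x^D)=F_A(x^D)$.
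\end{proof}

\begin{lemma}\label{lem:list}
Let $F$ be typical and $x$ regular. At most $R^{3Kd}$ tuples are certified at $x$. If the hyperedges are known and the location test at $x$ succeeds, Steps 6--8 record exactly these tuples.
\end{lemma}
\begin{proof}
Let $g$ belong to a certified tuple. Since $\Gamma_d$ depends on all of its inputs, there is a set $A$ of other terms of the tuple with $\Phi(y^{-A})\ne\Phi(y^{-(A\cup\{g\})})$. Choose a random $D$ for $A$ and a random $v\in e_g$. Applying \eqref{eq:switch} twice shows that $v\in S(x,D)$ with probability at least $1/2$.

So at least $k/2\ge3K$ literals of $e_g$ lie in $\bigcup_{|D|<d}S(x,D)$. By Theorem~\ref{thm:location}, this union has size at most $R$, and it is contained in $\mathcal L$ when the test succeeds. By property 1, each $3K$-set lies in at most one term. This proves the bound and shows that $g$ is listed in Step 6. The estimates in Step 7 are exact by Lemma~\ref{lem:switch} and Theorem~\ref{thm:location}(i).
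\end{proof}

\subsection{Recovering the Gates}\label{ssec:comb}

\begin{lemma}\label{lem:comb}
Every exposed comb is certified, and every certified tuple is a comb.
\end{lemma}
\begin{proof}
If a comb is exposed, the gates in its context have no effect. Each $z_j$ then passes unchanged to the level-$j$ ancestor of $g_1$, and $\Phi$ becomes $\Gamma_d$.

Conversely, let $(g_1,\dots,g_d)$ be certified, and let $G_j$ be the lowest common ancestor of $g_1$ and $g_j$. We show that $G_{j+1}$ is strictly above $G_j$ for $2\le j<d$. Fix the inputs of $\Gamma_d$ other than $z_1,z_j,z_{j+1}$ to $0$ at even indices and to $1$ at odd indices. The result is
\[
(z_1\vee z_j)\wedge z_{j+1}\qquad\text{or}\qquad(z_1\wedge z_j)\vee z_{j+1}.
\]
If a restriction of $\Phi$ to two terms depends on both, then it is the operation of their lowest common ancestor. So one of $G_j,G_{j+1}$ is an AND and the other is an OR, and they are distinct.

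Suppose that $G_{j+1}$ were below $G_j$. Then the displayed function would depend on $(z_1,z_{j+1})$ only through the output of $G_{j+1}$, which does not involve $z_j$. Fixing $(z_1,z_{j+1})$ could then produce at most two functions of $z_j$. But it produces three, namely $0$, $1$ and $z_j$.

Thus $G_2,\dots,G_d$ are $d-1$ strictly increasing ancestors of $g_1$. There are only $d-1$ ancestors in all, so $G_j$ is at level $j$.
\end{proof}

\begin{lemma}\label{lem:connect}
For each $j$, join $g_1$ to $g_2,\dots,g_j$ in every tuple certified at some $x^i$. With probability $1-o(1)$, for all $j$, the components are exactly the sets of terms below the level-$j$ gates.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:typical} and~\ref{lem:switch} and Markov's inequality, with probability $1-o(1)$ the formula is typical and satisfies $\Pr_x[x\text{ is not regular}]\le N^{-d-2}$. Fix such a formula.

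By Lemma~\ref{lem:comb}, no component extends beyond a level-$j$ gate. By induction on $j$, it suffices to prove the following. For every level-$j$ gate $G$ and every set $W$ of $1\le u\le w_j/2$ of its children, some certified tuple has $g_1$ at or below $W$ and $g_j$ at or below a child of $G$ outside $W$. We say that such a tuple \emph{crosses} $W$.

We count the crossing combs whose terms have disjoint variable sets. There are at least $u$ choices for $g_1$. For each $i=2,\dots,d$, at least $N_i/2$ terms are in an admissible position for $g_i$; this includes $i=j$, since $u\le w_j/2$. By property 2, at most $dkn^{-\delta}N_i\le N_i/4$ of them share a variable with an earlier choice. So there are at least $u\prod_{i=2}^d(N_i/4)$ such combs.

By property 5 and \eqref{eq:scale}, each is exposed with probability $\Omega(1)/(N\prod_{i=2}^dN_i)$. The expected number of certified tuples crossing $W$ at a Bernoulli input is therefore $\Omega(u/N)$.

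Inputs that are not regular contribute at most $N^d\cdot N^{-d-2}$ to this expectation. A regular input has at most $R^{3Kd}$ certified tuples. Hence a single input yields a crossing tuple with probability $\Omega(u/(NR^{3Kd}))$, and all $t$ inputs fail with probability $e^{-\Omega(u\ell)}$. There are at most $N$ gates $G$, each with at most $n^{\beta u}$ sets $W$ of size $u$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All queries are chosen in Step 1, and there are $t\cdot\tO(1)=N\cdot\tO(1)$ of them.

With probability $1-o(1)$, the formula is typical, all $t$ inputs are regular, all location tests succeed, and the conclusions of Lemmas~\ref{lem:terms} and~\ref{lem:connect} hold. On this event Step 4 finds the hyperedges. By Lemma~\ref{lem:list}, Steps 6--8 find exactly the certified tuples. Step 10 then finds all the gates.

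For the decoding time, each $S(x^i)$ has at most $L$ elements and so contributes $\tO(1)$ sets of size $3K$. Counting these sets, and grouping the frequent ones by their $(3K-1)$-subsets, is done by sorting. We store each frequent set in a dictionary with a pointer to its term. Step 6 then takes at most $R^{3K}$ lookups per input. Steps 7 and 8 take time $\tO(1)$ per input, and Step 10 computes the components of $d-1$ graphs with $N\cdot\tO(1)$ edges. The total is $N\cdot\tO(1)$. The decoder halts if it exceeds this budget.
\end{proof}

The algorithm uses the fan-ins only to choose $p$ and $t$, and any value of $t$ within a constant factor works equally well. For an Erd\H{o}s--R\'enyi hypergraph with $\bar m=\Theta(n^\beta)$ expected hyperedges, condition on their number $m\in[\bar m/2,2\bar m]$. The hyperedges are then independent uniform sets conditioned on being distinct, an event of probability $1-o(1)$. The choice $p=\bar m^{-1/k}$ gives $a_2\in[0.1,0.9]$. This proves the claim about $d=2$ in the introduction.

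\section{OPEN PROBLEMS}

Our proof needs polynomial fan-in above the bottom level. With narrower gates, an alternation can be invisible at almost every input, and certified combs become too rare. The main question is whether nearly linear bounds hold for all fan-ins, or for growing depth. It would also be interesting to treat small $k$, where the same hyperedge can occur under many gates, and to reach $O(s\log n)$ queries with fast decoding.

\appendix

\section{PROOFS FOR SECTION~\ref{sec:typical}}\label{app:typical}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We bound the $r$-th moment of $Q/Q_0-1$ by exchanging the order of averaging. Once the inputs are fixed, the terms are independent.

Draw $x^1,\dots,x^r$ independently, each conditioned on $U\subseteq X(x^i)$. For $T\subseteq[r]$, let $q(T)$ be the probability over the hyperedges that every $G\in\mathcal G$ is inactive on $X_G^i$ for all $i\in T$. Then
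\begin{equation}\label{eq:moment}
\E(Q/Q_0-1)^r=\E_{x^1,\dots,x^r}\sum_{T\subseteq[r]}(-1)^{r-|T|}\frac{q(T)}{Q_0^{|T|}}.
\end{equation}
Since $p^r\ge n^{-1/10}$, the Chernoff bound shows that, except with negligible probability,
\[
\Big|\bigcap_{i\in T}X^i_G\Big|=p^{|T|}|\Omega|(1\pm n^{-1/3})\qquad\text{for all $G$ and all }T\ne\emptyset.
\]
The conditioning on $U$ and the modified literal change these sizes by only $\tO(1)$. By \eqref{eq:scale} we have $1/Q_0=n^{O(1)}$, so the exceptional inputs contribute negligibly to \eqref{eq:moment}. Fix inputs that are not exceptional.

\emph{Joint probabilities.} Fix $G\in\mathcal G$. For a level-$j$ gate at or below $G$, let $a_j(T)$ be the probability that it is active on all $X^i_G$ with $i\in T$. Let $b_j(T)$ be the probability that it is inactive on all of them.

A random hyperedge lies in a set $Z\subseteq\Omega$ of size at least $n^{0.8}$ with probability $(|Z|/|\Omega|)^k(1+O(k^2/|Z|))$. Hence $a_1(T)=a_1^{|T|}(1\pm n^{-1/4})$. Inclusion--exclusion and the independence of the children give
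\[
b_j(T)=1+\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}a_j(T'),\qquad a_{j+1}(T)=b_j(T)^{w_{j+1}}.
\]
Suppose that $a_j(T')=a_j^{|T'|}(1\pm\varepsilon)$ for all $T'$, where $\varepsilon\le n^{-1/5}$. Then $b_j(T)=(1-a_j)^{|T|}+O(a_j\varepsilon)$, and so $a_{j+1}(T)=a_{j+1}^{|T|}(1+O(w_{j+1}a_j\varepsilon))$. By \eqref{eq:scale}, the relative error grows by a factor $O(\log n)$ per level. Thus
\begin{equation}\label{eq:joint}
a_j(T)=a_j^{|T|}(1\pm n^{-1/5})\qquad\text{for all $j$ and $T$}.
\end{equation}

\emph{Expanding the logarithm.} Let $G$ have level $j$, and expand $\ln b_j(T)$ as a power series in the quantities $a_j(T')$. Grouping the monomials $a_j(T_1)\cdots a_j(T_m)$ by the union $I=T_1\cup\dots\cup T_m$ gives
\[
\ln b_j(T)=\sum_{\emptyset\ne I\subseteq T}c_G(I),
\]
where $c_G(I)$ does not depend on $T$. There are at most $2^{rm}$ ordered products with $m$ factors. By \eqref{eq:joint}, each one with union $I$ is at most $2^ma_j^{\max\{m,|I|\}}$. Hence $c_G(I)=O(a_j^{|I|})$. For singletons, $c_G(\{i\})=\ln(1-a_j(\{i\}))=\ln(1-a_j)+O(a_jn^{-1/5})$.

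Different gates of $\mathcal G$ depend on different hyperedges. Therefore
\[
\frac{q(T)}{Q_0^{|T|}}=\prod_{\emptyset\ne I\subseteq T}e^{\gamma(I)},\qquad\text{where}\quad\gamma(I)=\sum_{G\in\mathcal G}c_G(I)-\mathbf 1_{\{|I|=1\}}\ln Q_0.
\]
There are at most $dw_{j+1}$ gates at level $j$, and $a_j\le\tO(1)n^{-\alpha}$. By \eqref{eq:scale}, $|\gamma(I)|\le\tO(1)n^{-1/5}$ if $|I|=1$, and $|\gamma(I)|\le\tO(1)n^{-\alpha(|I|-1)}$ otherwise. In both cases $|\gamma(I)|\le n^{-3\delta|I|}$.

\emph{Cancellation.} Write $e^{\gamma(I)}=1+(e^{\gamma(I)}-1)$ and expand the product over $I$. In the alternating sum over $T$, only the families of sets that cover $[r]$ survive:
\[
\sum_{T\subseteq[r]}(-1)^{r-|T|}\frac{q(T)}{Q_0^{|T|}}=\sum_{\mathcal I:\ \bigcup\mathcal I=[r]}\ \prod_{I\in\mathcal I}(e^{\gamma(I)}-1)=O(n^{-3\delta r}).
\]
As $r$ is even, Markov's inequality gives $\Pr[|Q/Q_0-1|>n^{-\delta}]=O(n^{-2\delta r})\le n^{-C}$.
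\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the coins of the algorithm. With $q$ queries it has at most $2^q$ possible outputs. Up to reordering, a formula arises from at most $N!$ assignments of hyperedges to terms, and each assignment has probability at most $\binom nk^{-N}$. Since $N\le n^C\le n^{k/4}$, the success probability is at most
\[
2^q\,N^N(k/n)^{kN}\le2^q\,(kn^{-3/4})^{s}.
\]
This is $o(1)$ when $q\le\frac12s\log_2n$.
\end{proof}

\section{PROOFS FOR SECTION 4}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Put $p_*=\min\{p,1-p\}$ and generate $x$ as follows. Mark each coordinate with probability $2p_*$, and fix the unmarked ones to their more likely value. Apply the random restriction with parameter $\sigma$ to the marked coordinates, leaving a free set $Y_0$. Finally, fill in $Y_0$ uniformly. The restricted function has degree greater than $\ell$ with probability at most $n^{O(1)}2^{-\ell}$.

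Given $x$, the coordinates belong to $Y_0$ independently. Those equal to $1$ do so with probability $\sigma p_*/p\ge\rho$. When $p=1/2$, all coordinates do so with probability $\sigma$. We may therefore couple $Y$ so that $Y\subseteq Y_0$. Fixing further variables does not increase the degree. Markov's inequality now shows that $x$ is tame except with probability $n^{O(1)}2^{-\ell/2}$.

Fix a tame $x$ and condition on $D\subseteq Y$. The degree is still at most $\ell$, except with the negligible probability $2^{-\ell/2}\rho^{-d}$. Write $\Pr[v\in\Delta]=\theta_v\varepsilon$ with $\theta_v\in[0,1]$. For $z\in[0,1]$, let $\Delta_z$ contain each $v\in Y\setminus D$ independently with probability $\theta_vz$. Averaged over $Y$, the set $\Delta_{\varepsilon/\rho}$ has the law of $\Delta$.

We now argue as in \cite{NS}. When the degree is at most $\ell$, the function
\[
\psi(z)=\Pr[h(x^{D\cup\Delta_z})\ne h(x^D)\mid Y]
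\]
is a polynomial of degree at most $\ell$ that maps $[0,1]$ into $[0,1]$. It satisfies $\psi(0)=0$ and $\psi'(0)=\sum_{v\in Y\cap S_h(x,D)}\theta_v$. The Markov brothers' inequality states that $\max_{[0,1]}|f'|\le2\ell^2\max_{[0,1]}|f|$ for every polynomial $f$ of degree at most $\ell$. So $|\psi'|\le2\ell^2$ and $|\psi''|\le4\ell^4$ on $[0,1]$.

The first bound gives (a). The second gives (b), because $\psi'(0)=0$ in that case. For (c), take every $\theta_v=1$. Then $|Y\cap S_h(x,D)|\le2\ell^2$ except with negligible probability. This variable is binomial with mean $\rho|S_h(x,D)|$, so its mean is at most $8\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We use primes for the objects associated with $x'$. Except with negligible probability, $|X|$, $|X'|$ and $|X\cap X'|$ are within a factor $1\pm n^{-1/3}$ of their means, and so exceed $n^{0.8}$. Fix such inputs.

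Over the choice of $F$, each of $y$ and $y'$ has independent, identically distributed coordinates with mean less than $1/2$. By Lemma~\ref{lem:tame}, both are tame for $\Phi$ except with negligible probability. Part (c) then gives $|\Pi|,|\Pi'|\le L$. Assume from now on that $\Phi(y)=\Phi(y')=1$.

\emph{Few sensitive literals lie outside the pivotal terms.} Call $v\in X$ \emph{stray} if $\Phi$ becomes $0$ when we switch off all true terms outside $\Pi$ that contain $v$. Since $\Phi$ is monotone, every literal of $S(x)$ that lies in no term of $\Pi$ is stray. This also holds in the signed model, where a flip may switch other terms on.

Condition on $y$. The hyperedges of the true terms are then independent uniform $k$-subsets of $X$, and each contains $v$ with probability $k/|X|$. By Lemma~\ref{lem:tame}(b) applied to $\Phi$, the literal $v$ is stray with probability at most $\tO(1)/|X|^2$.

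The indicators $\mathbf 1_{\{v\in e_g\}}$ are negatively associated, since they come from independent uniform $k$-subsets \cite{JP}. For such variables, increasing events that depend on disjoint sets of indicators occur together with at most the product of their probabilities. The events ``$v$ is stray'' are of this kind. So there are $K$ or more stray literals with probability at most
\[
|X|^K\big(\tO(1)/|X|^2\big)^K\le n^{-K/2}=n^{-C}.
\]
The same bound holds for $x'$.

\emph{Different pivotal terms share few literals.} Now condition on both $y$ and $y'$, and suppose that $\Pi\cap\Pi'=\emptyset$. The hyperedges remain independent. Reveal $W=\bigcup_{g\in\Pi}e_g$, which has at most $kL$ elements.

For $g\in\Pi'$, the hyperedge $e_g$ is either uniform in $X\cap X'$, or uniform in $X'$ conditioned on not lying in $X$. The latter condition has probability at least $1-(1+o(1))p^k\ge1/2$. In both cases, $e_g$ contains a given set $J$ with probability at most $(2k/|X\cap X'|)^{|J|}$.

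There are at most $(kL)^KL^K$ ways to choose $K$ literals of $W$ and assign each to a term of $\Pi'$. So the terms of $\Pi'$ cover $K$ or more literals of $W$ with probability at most $(2k^2L^2/|X\cap X'|)^K\le n^{-C}$.

Every literal of $S(x)\cap S(x')$ is stray for $x$, is stray for $x'$, or is such a covered literal. Hence, outside an event of probability $O(n^{-C})$, the assumption $\Pi\cap\Pi'=\emptyset$ implies $|S(x)\cap S(x')|<3K$.
\end{proof}

\end{document}
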